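# THE LEAST AREA OF GIVEN GENUS SPANNING A RANDOM POLYGON

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $n$ points be drawn independently from a bounded probability density on a bounded region of $k$-dimensional space, $k\ge2$, and joined in the order drawn to form a closed polygon. We study the least area of an orientable surface of genus at most $g$, not necessarily embedded, which spans the polygon. If $(g\log n)/n$ tends to a finite limit $\gamma$, we prove that this area is almost surely asymptotic to $\psi(\gamma)n$, where $\psi$ is a positive, strictly decreasing rate–distortion function. Thus the least area of a disc obeys a strong law, and handles begin to matter when there are about $n/\log n$ of them. We also find how the area falls for larger $g$. For uniform points in a three-dimensional cube its expectation is $n^{1-(4/3+o(1))g/n}$ when $n/\log n\ll g\ll n$, and is of exact order $n^{5/4}g^{-1/2}+\sqrt{n\log n}$ when $g\ge n\log^2n$. When $g$ is comparable with $n$ we obtain only bounds. The results concern the randomized Plateau and Douglas problems proposed by Beardwood, Halton and Hammersley.

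A closed wire in space bounds many surfaces. Plateau's problem asks for the disc of least area among them, and Douglas' problem asks for the least area when a prescribed number of handles is allowed ((**7**), (**8**); see (**11**) for a modern treatment). The least area cannot rise as handles are added, and for a complicated wire it may fall a long way. The existence theory does not say how far or how fast.

Beardwood, Halton and Hammersley (**2**), having found the asymptotic length of the shortest path through many random points, proposed that the same question be asked of the least surface spanning a random contour. They foresaw two difficulties: the choice of a random contour, and the topological restrictions to be placed on the surface. For the contour we take their own sample of independent points, joined in the order drawn. This is Millett's random jump polygon (**15**). The effect of the topological restriction is the subject of this paper.

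With unrestricted genus the order of the answer is known. Manin (**14**), extending the matching theorem of Ajtai, Komlós and Tusnády (**1**), proved that for uniform points in a three-dimensional cube the least area is of order $\sqrt{n\log n}$ with high probability. He also treated higher dimensions. A cone over the polygon has area of order $n$. We know of no earlier result which places the least area of a disc, or of any restricted genus, more closely between these extremes. Discs spanning a random walk, which is a contour of a different kind, are studied in (**17**) and (**20**), and a mean-field filling problem in (**3**).

Throughout, $k\ge2$, and $P_1,P_2,\ldots$ are independent points whose common law $\mu$ has a bounded density and bounded support. After a change of scale we suppose that they lie in $Q=[0,1)^k$. We write $\mathbf P^n$ for the closed polygon with *corners* $P_1,\ldots,P_n$. A *film* spanning a closed curve is a Lipschitz map into $\mathbb R^k$ of a compact connected orientable surface with one boundary circle, under which that circle runs once round the curve. Films may intersect themselves, and area is counted with multiplicity. The infimum of the areas of films of genus at most $g$ is $A_g$, and $A_\infty$ is the infimum over all genera. If no curve is named, the curve is $\mathbf P^n$. The letters $c$ and $C$ denote positive constants depending only on $k$ and $\mu$, and $n$ is always large.

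A preliminary fact is that the area is concentrated. For all $g\le\infty$ and $x>0$,

$$\operatorname{prob}\{|A_g-\mathbb EA_g|>x\}\le2\exp(-x^2/Cn).\tag{1}$$

Hence, for any sequence $g=g(n)$, we have $A_g-\mathbb EA_g=O(\sqrt{n\log n})$ with probability one. Our estimates of the mean therefore hold almost surely wherever the mean is of larger order than $\sqrt{n\log n}$.

For Plateau's problem we shall prove that there is a constant $\beta=\beta(\mu)$, with $0<\beta<\infty$, such that with probability one

$$\lim_{n\to\infty}A_0(\mathbf P^n)/n=\beta.\tag{2}$$

Our main result extends this to Douglas' problem. *If $(g\log n)/n\to\gamma$, where $0\le\gamma<\infty$, then with probability one*

$$\lim_{n\to\infty}A_g(\mathbf P^n)/n=\psi(\gamma),\tag{3}$$

*where*

$$\psi(\gamma)=\lim_{L\to\infty}\frac1{2L}\,\inf\bigl\{\mathbb EA_0(X_1\ldots X_LY_1\ldots Y_L):\ I(X;Y)\le4\gamma L\bigr\}.\tag{4}$$

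In (4), each of $X=X_1\ldots X_L$ and $Y=Y_1\ldots Y_L$ is a sample of $L$ independent points from $\mu$. The two samples may depend on one another, and the infimum is over their joint law. The mutual information $I(X;Y)$ is the relative entropy of this law with respect to the product law, in natural logarithms. *The function $\psi$ is continuous, convex, positive and strictly decreasing, $\psi(0)=\beta$, and $\log\psi(\gamma)\sim-4\gamma/k$ as $\gamma\to\infty$.*

Formula (4) mentions only discs. The genus has been exchanged for information, at the rate of $2\log n$ units per handle. One consequence is a sharp threshold: $A_g\sim A_0$ almost surely if and only if $g=o(n/\log n)$.

Beyond this threshold the area falls exponentially in $g$. *For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for $0\le g\le c_\epsilon n$,*

$$c_\epsilon\,n^{1-(4/k+\epsilon)g/n}\le\mathbb EA_g\le C\,n^{1-(4/k-\epsilon)g/n}.\tag{5}$$

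When there are more handles than corners the law changes again. Put

$$F=n^{1-1/(2k-2)}(n/g)^{1/2},\qquad G=n^{(k-2)/(k-1)}.$$

*If $k\ge3$ and $g\ge n$, then*

$$c\,(F+G)\le\mathbb EA_g\le C\,n^{C\sqrt{n/g}}\,(F+G^*),\tag{6}$$

*where $G^*=G$ for $k\ge4$ and $G^*=G\log n$ for $k=3$.* The factor $n^{C\sqrt{n/g}}$ is $n^{o(1)}$ when $g/n\to\infty$, and is bounded when $g\ge n\log^2n$. Manin's theorem lets us remove the remaining logarithmic gap in the classical case. *If $\mu$ is uniform on the cube in three dimensions and $g\ge n\log^2n$, then*

$$\mathbb EA_g\asymp n^{5/4}g^{-1/2}+\sqrt{n\log n}.\tag{7}$$

For that case the results may be collected as follows.

| Genus allowed | Expected least area |
|---|---|
| $g=o(n/\log n)$ | $\sim\beta n$ |
| $g\sim\gamma n/\log n$ | $\sim\psi(\gamma)n$ |
| $n/\log n\ll g\ll n$ | $n^{1-(4/3+o(1))g/n}$ |
| $n\ll g\le n\log^2n$ | $n^{3/4+o(1)}$ |
| $n\log^2n\le g\le n^{3/2}/\log n$ | $\asymp n^{5/4}g^{-1/2}$ |
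| $g\ge n^{3/2}/\log n$ | $\asymp\sqrt{n\log n}$ |

Thus the exponent of $n$ drops from $1$ to $\frac34$ while $g$ passes through the order $n$. We have not found the exponent when $g/n$ tends to a finite positive limit, though (5) and (6) control it when that limit is small or large. Nor do we have a closed form for $\beta$ or $\psi$. We conjecture that $\mathbb EA_g/F$ converges when $k\ge3$ and $\log g/\log n$ has a limit strictly between $1$ and $k/(k-1)$.

Several of our tools come from other subjects. The scale $n/\log n$ occurs in the theorem of Calegari and Walker (**4**) on the stable commutator length of a random word, and our pairing of stretches of the polygon is modelled on the pairing of subwords with their inverses. Formula (4) is a distortion–rate function in the sense of Shannon (**18**), with both marginals prescribed as in (**16**). Lemma 9 adapts Wyner's covering argument (**19**), and Lemma 11 uses the classical potentials of entropy minimization with given marginals (**5**). The decomposition into strips in Lemma 10 is a metric version of one used by Culler (**6**), obtained from a shortest-path forest as in (**9**). Slicing by hyperplanes was used for the unrestricted problem in (**14**).

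We next fix the notation for the proofs. For a finite sequence $V$ of points, $A_g(V)$ refers to the closed polygon through them, and is zero if there are fewer than three. Juxtaposition of sequences means concatenation, and $A=A_0$. The edges of $\mathbf P^n$ are $e_i=P_iP_{i+1}$, with suffixes taken modulo $n$.

By the usual approximation, $A_g$ is unchanged for polygons if films are required to be piecewise affine. For curves in $\overline Q$ we may also require the film to lie in $\overline Q$, since the nearest-point map onto the cube is piecewise affine and does not increase area. A portion of a curve which is immediately retraced can be inserted or cancelled at no cost in area.

A *diagram* is a pairing of $2q$ points of a circle by $q$ *chords*. The points divide the circle into *gaps*. If we run forwards along a gap, cross the chord at its end, run forwards along the next gap, and so on, we trace a cycle of gaps called a *face*. The *length* of a face is the number of its gaps. The genus $h$ of the diagram is defined by

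$$\text{number of faces}=q+1-2h.\tag{8}$$

It is the genus of the surface formed from a collar of the circle by attaching a band for each chord and a disc for each face. If the chords can be drawn as disjoint arcs in an orientable surface of genus $g$ bounded by the circle, then $h\le g$. In particular, deleting chords does not increase the genus.

The ideas of the proof are these. A film of small area consists mainly of thin ribbons, each joining two stretches of the polygon which run side by side in opposite directions. Up to a factor $C^n$, there are at most $n^{2g}$ ways to arrange the ribbons on a surface of genus $g\le n$. If $g$ is small compared with $n$, ribbons of width $w$ must bring nearly all the corners together in pairs, and for a given arrangement this has probability about $w^{kn/2}$. Balancing the two factors gives (5) and shows that $\beta>0$ (Lemmas 6 and 7).

Subadditivity, on which (**2**) relies, gives the existence of $\beta$. It cannot give (3), because a handle is worth more in a long polygon than in a short one. Instead we show that a film can be cut into at most $6g$ strips, each bounded by two stretches of the polygon, at a cost $O(\sqrt{ng})$ (Lemma 10). The freedom to choose which stretches face one another supplies $2g\log n$ units of information. Lemma 9 shows that all of it can be used, and Lemma 11 that no more is available.

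When $g$ exceeds $n$, an edge can change its partner about $g/n$ times. Among $n$ random lines, the best partner over a length $\ell=n/g$ lies at a distance $w$ given by $nw^{k-1}(w/\ell)^{k-1}\approx1$. The area $nw$ is then the quantity $F$ in (6) (Lemmas 12–14).

## APPENDIX

This appendix gives the proofs in full.

LEMMA 1. *A closed curve of length $\Lambda$ in $\overline Q$ spans a disc of area at most $C\Lambda$. For sequences in $\overline Q$, moving one term of $V$ through a distance $\delta$ changes $A_g(V)$ by at most $C\delta$, and there is a constant $C_0$ such that*

$$A(VV')\le A(V)+A(V')+C_0.\tag{1·1}$$

*Consequently (1) holds, and $\mathbb EA(\mathbf P^n)/n$ tends to a finite limit $\beta$.*

For the first assertion take the cone from the origin. For the second, attach two triangles to the film. For (1·1), join discs spanning $V$ and $V'$ by a quadrilateral along their closing edges.

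McDiarmid's inequality (**13**) states that if a function $f$ of $n$ independent variables changes by at most $D$ when any one is altered, then

$$\log\mathbb Ee^{s(f-\mathbb Ef)}\le\tfrac18nD^2s^2,\qquad\operatorname{prob}\{|f-\mathbb Ef|>x\}\le2e^{-2x^2/nD^2}.\tag{1·2}$$

This gives (1). By (1·1), the sequence $\mathbb EA(\mathbf P^n)+C_0$ is subadditive, so $\beta$ exists.

LEMMA 2. (i) *Let $2q$ arcs of $\mathbf P^n$, with disjoint interiors, be arranged in pairs. Make each pair into a closed polygon by two straight links, each from the last point of one arc to the first point of the other. Let $\Lambda$ be the total length of the links and of the part of $\mathbf P^n$ outside the arcs. If $g\ge q/2$, then $A_g$ is at most $C\Lambda$ plus the sum of the values of $A$ on the $q$ closed polygons.*

(ii) *Regard oriented segments as formal symbols, with $[p,p']=-[p',p]$ and $[p,p]=0$. Suppose that $\sum_i[P_i,P_{i+1}]$ is the sum of the boundaries of $T$ oriented triangles, possibly degenerate, of total area $S$. Then $A_g\le S$ for $g\ge(T+n)/4$.*

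For (i), attach discs spanning the $q$ polygons, as bands, to a collar of $\mathbf P^n$ of zero area. The faces are bounded by the links and the uncovered parts of $\mathbf P^n$, and we fill them with cones. By (8) the genus is at most $q/2$.

For (ii), discard any triangle with a repeated vertex, and add an abstract $n$-gon representing $\mathbf P^n$ reversed. The sides now cancel in pairs. Gluing these pairs gives a closed oriented surface. If the component containing the $n$-gon has $T'$ triangles, its Euler characteristic is at least $1-\frac12(3T'+n)+T'+1$, so its genus is at most $(T+n)/4$. Replace the $n$-gon by a collar of zero area to obtain the film.

LEMMA 3. *If $q\le n$, there are at most $(g+1)5^qn^{2g}$ diagrams of genus at most $g$ on $2q$ given points.*

Let $\varepsilon_h(q)$ count those of genus $h$. Harer and Zagier (**12**) proved that

$$(q+1)\varepsilon_h(q)=(4q-2)\varepsilon_h(q-1)+(2q-1)(q-1)(2q-3)\varepsilon_{h-1}(q-2).$$

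Hence $\varepsilon_h(q)\le4\varepsilon_h(q-1)+4n^2\varepsilon_{h-1}(q-2)$. Since $\frac45+\frac4{25}<1$, induction gives $\varepsilon_h(q)\le5^qn^{2h}$.

LEMMA 4. *Let $z_{i\sigma}$ $(1\le i\le N,\ 1\le\sigma\le M)$ have mean zero and values $0,\pm1$, with $\sum_\sigma|z_{i\sigma}|\le s$ for every $i$. Suppose that each row $(z_{i\sigma})_\sigma$ is independent of each other row, with at most two exceptions. Then*

$$\mathbb E\sum_\sigma\Bigl|\sum_iz_{i\sigma}\Bigr|\le(3MNs)^{1/2}.$$

We have $\mathbb E(\sum_iz_{i\sigma})^2\le3\sum_i\mathbb Ez_{i\sigma}^2$. Sum over $\sigma$ and apply Cauchy's inequality.

For the next lemma write points as $(t,y)$, with $t\in\mathbb R$ and $y\in\mathbb R^{k-1}$. The *range* of $e_i$ is the interval of values of $t$ on it. Its length $a_i$ is almost surely positive. Let $y_i(t)$ be the affine function whose graph contains $e_i$, and call $y_i'$ the *slope* of $e_i$.

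LEMMA 5. *A piecewise affine film of genus at most $g$ and area $S$ determines sets $T_{ij}=T_{ji}$ $(i\ne j)$, of measures $m_{ij}$, with the following properties. For each $i$ the sets $T_{ij}$ partition the range of $e_i$, apart from a finite set, and*

$$S\ge\sum_{i<j}\int_{T_{ij}}|y_i(t)-y_j(t)|\,dt.\tag{5·1}$$

*The pairs with $m_{ij}>0$ can be represented by disjoint arcs in the surface, each joining interior points of $e_i$ and $e_j$. There are at most $3n+6g$ such pairs.*

For all but finitely many $t$, the part of the surface on which the first coordinate equals $t$ consists of disjoint arcs and circles. The arcs pair off the edges whose ranges contain $t$. Put $t$ in $T_{ij}$ if $e_i$ is paired with $e_j$. The image of that arc has length at least $|y_i(t)-y_j(t)|$, so the coarea inequality gives (5·1).

Arcs at different levels are disjoint. Choose one for each pair which occurs, cap the boundary with a disc, and contract the inner part of each edge to a point. We obtain a simple graph with $n$ vertices on a closed surface of genus at most $g$. By Euler's formula it has at most $3n+6g$ edges.

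LEMMA 6. *The lower bound in (5) holds.*

Let $\epsilon>0$ be small and $g\le\epsilon n$. Call a corner *regular* if both its edges have ranges of length at least $\theta$ and their slopes differ by at least $\theta$. Choose $\theta=\theta(\epsilon)\in(0,1)$ so that a given corner is irregular with probability at most $\epsilon/4$. With probability at least $\frac34$ there are then at most $\epsilon n$ irregular corners.

Suppose that this is so, that $0<w<\theta/4$, and that some piecewise affine film of genus at most $g$ has area

$$S\le\epsilon^2\theta^2nw.\tag{6·1}$$

We shall show that most corners lie close together in pairs.

Call $e_i$ and $e_j$ *close* if $|y_i-y_j|\le w$ throughout $[0,1]$. Their slopes then differ by at most $2w$. So the two edges at a regular corner are neither close to each other nor both close to a third edge.

If $e_i$ and $e_j$ are not close, and $s\le\frac12$, the subset of $[0,1]$ on which $|y_i-y_j|\le sw$ has measure at most $4s$. Taking $s=m_{ij}/8$, we see that the corresponding integral in (5·1) is at least $m_{ij}^2w/16$. Therefore the pairs which are not close and have $m_{ij}\ge\epsilon\theta$ contribute at most $16\epsilon\theta n$ to $\sum_{i<j}m_{ij}$. The pairs with $m_{ij}<\epsilon\theta$ contribute at most $9\epsilon\theta n$. It follows that all but $50\epsilon n$ of the edges with $a_i\ge\theta$ belong to a close pair with $m_{ij}>0$.

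Keep the arcs of Lemma 5 which represent close pairs. They form a diagram of genus $h\le g$. Call a corner *good* if it is regular and both its edges carry ends of chords, and *bad* otherwise. There are at most $101\epsilon n$ bad corners. A gap which contains a good corner contains no other corner.

A face of length one contains a corner, since a chord joins distinct edges. This corner is bad, for otherwise its two edges would be close. So the number $f_1$ of these faces is at most $101\epsilon n$. By (8), the sum of $(\text{length}-2)$ over all faces is $4h-2$. Hence the faces of length at least three contain at most $3(4g+f_1)\le C\epsilon n$ gaps.

Now consider a face of length two, one of whose gaps contains a good corner $P=(t,y)$, between $e_i$ and $e_{i+1}$. The other gap contains a corner, since otherwise $e_i$ and $e_{i+1}$ would be close to the same edge. Apart from at most $101\epsilon n$ faces, this is a good corner $P'=(t',y')$. One edge at $P'$ is close to $e_i$ and the other to $e_{i+1}$. Thus

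$$\theta|t-t'|\le|y_i(t')-y_{i+1}(t')|\le2w.$$

As $|y_i'|\le\sqrt k/\theta$, we get $|P-P'|\le Cw/\theta^2$.

Join each such $P$ to its $P'$. A new chord of this kind divides a face in two, and so leaves the genus unchanged. Then delete the old chords. We have found a diagram of genus at most $g$ which pairs at least $(1-C\epsilon)n$ corners, each with a corner within distance $Cw/\theta^2$.

For a fixed diagram these events are independent, and each has probability at most $C\theta^{-2k}w^k$. If this number is less than one, Lemma 3 bounds the probability that such a diagram exists by

$$C^nn^{2g}\bigl(C\theta^{-2k}w^k\bigr)^{(1-C\epsilon)n/2}.\tag{6·2}$$

Take $w=c'n^{-4g/\{k(1-C\epsilon)n\}}$, where $c'=c'(\epsilon)$ is small enough to make (6·2) less than $\frac14$. With probability at least $\frac12$ no film satisfies (6·1), and so $\mathbb EA_g\ge\frac12\epsilon^2\theta^2nw$. Since $\epsilon$ is arbitrary, the result follows.

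LEMMA 7. *The upper bound in (5) holds.*

We may suppose $1\le g\le n$. Put $L=\lceil n/4g\rceil$ and $N=\lfloor n/L\rfloor$, and mark off $N$ consecutive runs of $L$ edges. Divide $Q$ into cubical cells of side $w$, where $1/w=\lfloor N^{1/(kL+k+2)}\rfloor$. The *word* of a run is the sequence of cells containing its $L+1$ corners. The number of possible words is $M=w^{-k(L+1)}\le Nw^2$.

Pair as many runs as possible so that paired runs have mutually reversed words. A word and its reverse are equally likely, and each palindrome leaves at most one run unpaired. By Lemma 4 the expected number of unpaired runs is at most $(3MN)^{1/2}+M\le CNw$.

Each pair spans a ribbon of area at most $CLw$, and its links have length at most $Cw$. There are at most $N/2\le2g$ pairs. Lemma 2(i) gives

$$\mathbb EA_g\le Cnw\le Cn^{1-1/(kL+k+2)}.$$

Finally, $1/(kL+k+2)\ge(4g/kn)(1-12g/n)$.

LEMMA 8. *The limit (4) exists. The function $\psi$ is non-increasing, convex and continuous, $\psi(0)=\beta$, and $\psi(\gamma)\le Ce^{-4\gamma/k}$. If $X$ and $Y$ are possibly dependent samples of sizes $a$ and $b$, with $a+b\ge1$ and finite mutual information $I$, then*

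$$\mathbb EA(XY)\ge(a+b)\,\psi\Bigl(\frac I{2(a+b)}\Bigr)-C_0.\tag{8·1}$$

Let $D_L(\gamma)$ be the infimum in (4). From independent pairs $(X,Y)$ and $(X',Y')$ form the pair $(XX',Y'Y)$. The informations add. By (1·1) and cyclic symmetry,

$$A(XX'Y'Y)\le A(XY)+A(X'Y')+C_0.\tag{8·2}$$

Thus $D_L+C_0$ is subadditive in $L$. The limit therefore exists, and

$$\psi(\gamma)=\inf_L\{D_L(\gamma)+C_0\}/2L.\tag{8·3}$$

The same construction, applied to two values of $\gamma$, proves midpoint convexity. As $\psi$ is non-increasing, it is convex, and is continuous for $\gamma>0$. For (8·1), take $(Y',X')$ to be an independent copy of $(X,Y)$. The new samples both have size $a+b$ and their information is $2I$, so (8·2) and (8·3) apply.

Zero information means independence, so $\psi(0)=\beta$. For any admissible pair and any $s>0$, the variational inequality for relative entropy and (1·2) give

$$s\{\mathbb EA(\mathbf P^{2L})-\mathbb EA(XY)\}\le4\gamma L+Cs^2L.$$

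With $s=\sqrt\gamma$ this yields $\psi(\gamma)\ge\beta-C\sqrt\gamma$, which proves continuity at zero.

Lastly, use cells of side $w=1/\lfloor e^{4\gamma/k}\rfloor$, and draw $Y_{L+1-i}$ from $\mu$ conditioned on the cell containing $X_i$. Then $I(X;Y)\le kL\log(1/w)\le4\gamma L$ and $A(XY)\le CLw$.

LEMMA 9. *If $(g\log n)/n\to\gamma<\infty$, then $\limsup\mathbb EA_g/n\le\psi(\gamma)$.*

For $\gamma=0$ use $A_g\le A_0$. Otherwise fix $0<\gamma'<\gamma''<\gamma$, an integer $L$, and a joint law $\pi$ admissible in (4) for $\gamma'$. Put

$$t=\lceil\log n/(4\gamma''L)\rceil,\qquad m=tL,\qquad N=\lfloor n/2m\rfloor.$$

Nest $t$ independent copies of $\pi$ as in (8·2). This gives a joint law of two samples of size $m$, under which the mean of $A(XY)$ is at most $t\{\mathbb E_\pi A+C_0\}$. Let $r(x,y)$ be its density with respect to the product law.

Under the joint law, $\log r$ is a sum of $t$ independent, identically distributed terms, each of mean at most $4\gamma'L$. Also $\log N\sim\log n$. By the weak law of large numbers there is $\delta>0$ such that, under this law, $r\le N^{1-\delta}$ with probability tending to one. Let $r^*$ equal $r$ on this event and zero elsewhere.

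Take $2N$ disjoint runs of $m$ consecutive corners of $\mathbf P^n$, and call them $U_1,\ldots,U_N,V_1,\ldots,V_N$. Put $W_{ij}=r^*(U_i,V_j)/N$. Then

$$\mathbb E\sum_{i,j}W_{ij}A(U_iV_j)\le Nt\{\mathbb E_\pi A+C_0\}.\tag{9·1}$$

Given $U_i$, the row sum $s_i=\sum_jW_{ij}$ has mean at most one and variance at most $N^{-\delta}$. Its unconditional mean tends to one. Hence $\mathbb E|s_i-1|\to0$, and the same is true of the column sums $s_j'$.

Divide $W_{ij}$ by $\max(1,s_i,s_j')$. This removes a total weight of at most $\sum|s_i-1|+\sum|s_j'-1|$. It leaves a doubly substochastic matrix whose expected total weight is $N-o(N)$. By Birkhoff's theorem, this matrix is an average of matrices of partial matchings between the $U_i$ and the $V_j$.

Apply Lemma 2(i) to each matching. This is allowed because $N/2\le\gamma''n/\log n\le g$. A matching which leaves $u$ runs unpaired has $\Lambda\le C(N+m+mu)$. Averaging, and using (9·1), we obtain

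$$\mathbb EA_g\le n\{\mathbb E_\pi A+C_0\}/2L+o(n).$$

Take the infimum over $\pi$ and $L$ by (8·3), and let $\gamma'\to\gamma$.

Lemmas 6 and 9 show that $\psi(\gamma)\ge c_\epsilon e^{-(4/k+\epsilon)\gamma}$ for every $\epsilon>0$. In particular $\beta>0$, and (2) follows from Lemma 1. With Lemma 8 we also get $\log\psi(\gamma)\sim-4\gamma/k$. A positive convex function which tends to zero is strictly decreasing, and its supporting lines have negative slope. All the stated properties of $\psi$ are now proved.

For the converse we need a definition. A *scheme* is a division of the cyclic sequence $1,\ldots,n$ into $2q$ consecutive, possibly empty, intervals, with $1\le q\le6g$, together with a pairing of the intervals by a diagram of genus at most $g$. We write $P_J$ for the sequence of corners in an interval $J$.

LEMMA 10. *If $1\le g\le n$, then for every position of the corners in $Q$ there is a scheme for which*

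$$\sum_{\{J,J'\}}A(P_JP_{J'})\le A_g+C\sqrt{ng},\tag{10·1}$$

*the sum being over its pairs.*

Take a piecewise affine film $u:M\to\overline Q$ of genus $h\le g$ and area at most $A_g+1$. If $h=0$, pair the whole sequence with an empty interval. Suppose then that $h\ge1$.

We first bring every point of the film near its boundary. Give $M$ a piecewise flat metric in which $u$ is 1-Lipschitz and the area of $M$ is at most $A_g+2\le Cn$. Such a metric is induced by adjoining to $u$ a small multiple of a piecewise affine embedding. Let $\rho$ be the distance from $\partial M$, and put $R=\lceil\sqrt{n/g}\,\rceil$. For some integer $r$ with $0\le r<R$, the band $r<\rho<r+1$ has area at most $Cn/R$. Define

$$v=(1-\chi)u,\qquad\chi=\min\{1,\max(0,\rho-r)\}.$$

Then $v$ is $C$-Lipschitz, equals $u$ where $\rho\le r$, and vanishes where $\rho\ge r+1$. So it is a film in $\overline Q$ of area at most $A_g+Cn/R$. Under $v$, a shortest path from any point to $\partial M$ has an image of length at most $CR$.

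Triangulate $M$ by flat triangles of diameter at most one, and draw a shortest path from each vertex to $\partial M$. Refine the triangulation so that these paths run along edges, placing new vertices only on the paths. Give each edge the length of its image under $v$. Every vertex is now within graph distance $CR$ of the boundary. Choose a shortest-path forest, whose roots are the boundary vertices and whose trees meet $\partial M$ only at their roots.

Slit $M$ open along this forest. The result $M'$ is homeomorphic to $M$ and has all its vertices on its boundary. It therefore retracts onto its dual graph, which is connected, has degrees at most three, and has $2h$ independent cycles. If the hanging trees of the dual graph are pruned, there remain $4h-2$ nodes of degree three, joined by $6h-3$ paths.

Remove from $M'$ the triangles corresponding to these nodes. Each of the paths, with the trees hanging from it, leaves a *strip*. A strip is a disc, or in the degenerate case a single edge. Its boundary consists of two *ends*, which are edges of removed triangles, and two *sides*, which are arcs of $\partial M'$ or single points. The $12h-6$ sides follow one another round $\partial M'$ and exhaust it. Cross-cuts of the strips are disjoint arcs, so the pairing of the sides is a diagram of genus at most $h$.

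Seen in $M$, the curve $\partial M'$ follows $\partial M$, making a circuit of each tree on the way. After retraced portions are cancelled, a side therefore consists of a tree path to a root, an arc of $\partial M$ (possibly trivial), and a tree path away from a root. These arcs, taken half-open, divide the corners into the intervals of a scheme.

Up to retracing, the boundary of a strip consists of two such arcs and two connecting paths. Each connecting path is made of an end and two tree paths, so its image has length at most $CR$. By Lemma 1, cones of area at most $CR$ convert the strip into a disc spanning $P_JP_{J'}$. The sum in (10·1) is thus at most $A_g+Cn/R+CRg$, as required.

LEMMA 11. *If $(g\log n)/n\to\gamma<\infty$, then $\liminf\mathbb EA_g/n\ge\psi(\gamma)$. Hence (3) holds with probability one.*

Since $A_g$ decreases in $g$ and $\psi$ is continuous, it suffices to take $\gamma>0$ and $g=\lfloor\gamma n/\log n\rfloor$. Let $-2\lambda<0$ be the slope of a supporting line of $\psi$ at $\gamma$. By (8·1), every joint law of samples of sizes $a$ and $b$ satisfies

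$$\mathbb EA(XY)+\lambda I(X;Y)\ge(a+b)\{\psi(\gamma)+2\lambda\gamma\}-C_0.\tag{11·1}$$

For each $a$ and $b$ we construct potentials $f=f_{ab}$ on $\overline Q^a$ and $f^*=f^*_{ab}$ on $\overline Q^b$. With $X$ and $Y$ independent, maximize

$$\mathbb Ef(X)+\mathbb Ef^*(Y)-\lambda\log\mathbb E\exp\bigl[\{f(X)+f^*(Y)-A(XY)\}/\lambda\bigr]$$

over continuous functions. For fixed $f^*$, Jensen's inequality shows that the best choice of $f$ is

$$f(x)=-\lambda\log\mathbb E\exp\bigl[\{f^*(Y)-A(xY)\}/\lambda\bigr],\tag{11·2}$$

and that it is unique almost everywhere up to a constant. This function inherits from $A$ the Lipschitz bound of Lemma 1 in each of its arguments. The same is true with the roles exchanged. By the Arzelà–Ascoli theorem there is a maximizing pair with these Lipschitz bounds.

After a constant is added, (11·2) and its counterpart hold almost everywhere. They say that $\exp\{(f+f^*-A)/\lambda\}$ is the density of a joint law with the prescribed marginals. For this law the left side of (11·1) equals $\mathbb Ef+\mathbb Ef^*$. Hence, with $X$ and $Y$ independent,

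$$\mathbb E\exp\{(f+f^*-A)/\lambda\}=1,\qquad\mathbb Ef+\mathbb Ef^*\ge(a+b)\{\psi(\gamma)+2\lambda\gamma\}-C_0.\tag{11·3}$$

For a fixed scheme, order each pair in some definite way and put

$$\Sigma=\sum A(P_JP_{J'}),\qquad\Phi=\sum\{f_{ab}(P_J)+f^*_{ab}(P_{J'})\},$$

where $a=|J|$ and $b=|J'|$. The intervals are disjoint, so (11·3) gives $\mathbb Ee^{(\Phi-\Sigma)/\lambda}=1$.

Since $g=o(n)$, the number of divisions into at most $12g$ intervals is $e^{o(n)}$. By Lemma 3 there are at most $n^{2g}e^{o(n)}$ schemes. Fix $\epsilon>0$. Markov's inequality shows that, with probability tending to one, every scheme satisfies

$$\Sigma\ge\Phi-\lambda(2g\log n+\epsilon n).\tag{11·4}$$

The function $\Phi$ depends on much less than the whole scheme. It is determined by the division and, for each interval, the size of its partner and which of the two comes first. The sizes of the partners are at most $12g$ non-negative integers with sum $n$. So there are only $e^{o(n)}$ different functions $\Phi$.

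Each of them changes by at most $C$ when one corner is moved. By (1·2) and (11·3), with probability tending to one, all of them satisfy

$$\Phi\ge n\{\psi(\gamma)+2\lambda\gamma\}-6gC_0-\epsilon n.\tag{11·5}$$

Now $2g\log n\le2\gamma n$. Combining (10·1), (11·4) and (11·5), we find that with probability tending to one

$$A_g\ge n\psi(\gamma)-(1+\lambda)\epsilon n-o(n).$$

This proves the first assertion. Lemma 9 and (1) then give (3).

LEMMA 12. *The lower bound in (6) holds.*

First let $n\le g\le n^{k/(k-1)}$. Put $\alpha=\mathbb Ea_i>0$, and

$$\ell=\alpha n/72g,\qquad w=F/n.$$

Then $w\le C\ell$ and $(w^2/\ell)^{k-1}\le C/n$. For a small constant $\eta$, let $K_{ij}$ be the interval of those $t$ in the ranges of both $e_i$ and $e_j$ for which $|y_i(t)-y_j(t)|<\eta w$.

Apply Lemma 5 to any film of genus at most $g$. If $m_{ij}\ge\ell$, then either at least half of $T_{ij}$ lies outside $K_{ij}$, or $|K_{ij}|\ge m_{ij}/2\ge\ell/2$. Hence

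$$\tfrac12\sum_ia_i\le9g\ell+\frac{2A_g}{\eta w}+2\sum_{i<j}|K_{ij}|\,\mathbf 1\{|K_{ij}|\ge\ell/2\}.\tag{12·1}$$

If $|K_{ij}|\ge\ell/2$, the two slopes differ by at most $4\eta w/\ell$. For fixed $t$, the pair $(y_j(t),y_j')$ has a bounded density. Indeed, the change of variables from the transverse coordinates of the ends of $e_j$ multiplies their density by $a_j^{k-1}\le1$. For non-adjacent edges, integration over $t$ therefore bounds the mean of a term in the last sum by

$$C(\eta w)^{k-1}(\eta w/\ell)^{k-1}\le C\eta^{2k-2}/n.$$

For adjacent edges, the slope of one has a bounded density given the other, and the mean is at most $C\eta^{k-1}$. Taking expectations in (12·1), we have

$$\tfrac12\alpha n\le\tfrac18\alpha n+2\mathbb EA_g/(\eta w)+C\eta^{k-1}n.$$

For small $\eta$ this gives $\mathbb EA_g\ge cF$.

For arbitrary genus define $K_{ij}$ with $w=n^{-1/(k-1)}$. Then (5·1) gives $\frac12\sum a_i\le A_\infty/(\eta w)+\sum_{i<j}|K_{ij}|$. Given the first coordinates of the ends of $e_j$, the point $y_j(t)$ on this edge is a convex combination of their transverse parts, with one coefficient at least $\frac12$. It follows that $\mathbb E|K_{ij}|\le C(\eta w)^{k-1}$ for non-adjacent edges. For adjacent edges $\mathbb E|K_{ij}|\to0$, since their slopes almost surely differ. Hence $\mathbb EA_\infty\ge cnw=cG$. As $F\le G$ for $g\ge n^{k/(k-1)}$, the proof is complete.

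LEMMA 13. *The upper bound in (6) holds.*

By monotonicity we may suppose $g\le n^{k/(k-1)}$. Let $K$ be a large constant. For $g<Kn$ the bound follows from $A_g\le Cn$, if the constant in the exponent of (6) is large enough. So let $g\ge Kn$. Until $K$ is chosen, the constants $C$ do not depend on it.

Put $b=\lceil n^{K\sqrt{n/g}}\rceil\ge2$, and call the numbers $1,b^{-1},b^{-2},\ldots$ *scales*. Let $\ell$ be the least scale which is at least $Kn/g$. Put

$$w_0=\ell^{1/2}n^{-1/(2k-2)},$$

and let $w$ be the least scale which is at least $w_0$. Then $1/n\le w_0\le w\le\ell$. The number $\nu$ of scales which are at least $w$ satisfies $\nu\le1+K^{-1}\sqrt{g/n}$.

The *leading coordinate* of an edge is the one which varies most along it. Cut each edge wherever its leading coordinate is a multiple of $\ell$. For every scale $\delta$ with $w\le\delta<\ell$, cut it also at the first and last multiples of $\delta$. These cuts do not depend on the direction of the edge.

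For a scale $\rho\ge w$, round every coordinate of every corner and cut point down to a multiple of $\rho$. Let $Z_\rho$ be the formal sum of the rounded pieces, after opposite segments have been cancelled. It is a cycle. Rounding $Z_\rho$ at scale $b\rho$ gives $Z_{b\rho}$, and $Z_1=0$.

If $p\mapsto\bar p$ is a rounding, the triangles $[p,q,\bar q]$ and $[p,\bar q,\bar p]$ have total boundary

$$[p,q]-[\bar p,\bar q]+[q,\bar q]-[p,\bar p].$$

The last two terms cancel when summed over a cycle. So we can pass from a cycle to its rounding with two triangles for each segment. We shall pass in this way from the cut polygon to $Z_w$, then to $Z_{bw}$, and so on to zero.

The cutting, which uses degenerate triangles, and the first rounding need at most $Cn(\ell^{-1}+\nu)$ triangles. Their area is at most $Cnw\le Cbnw_0$. Each segment of $Z_\rho$ has length at least $\rho$, so the step from $Z_\rho$ to $Z_{b\rho}$ needs area at most $Cb^2\rho$ times the length of $Z_\rho$.

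We estimate $Z_\rho$ by Lemma 4, with one row for each edge and one column for each possible rounded segment. A rounded edge is monotone in every coordinate, so it uses no segment twice. The means are zero because an edge and its reverse have the same law.

If $w\le\rho<\ell$, the pieces of an edge are of three kinds, which we estimate separately.

(a) There are at most $1/\ell$ pieces between consecutive multiples of $\ell$. They round to segments of length at most $C\ell$, for which there are $M\le C\ell^{k-2}\rho^{2-2k}$ possibilities.

(b) For each scale $\delta$ with $\rho\le\delta<\ell$, there are at most two pieces whose ends lie at multiples of $\delta$ not more than $b\delta$ apart. They round to segments of length at most $Cb\delta$, and $M\le Cb^k\delta^{k-2}\rho^{2-2k}$.

(c) The remaining pieces lie within $\rho$ of an end of the edge in every coordinate. They give at most $2k$ non-zero segments, each of length at most $C\rho$, and $M\le C\rho^{-k}$.

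Since $\sqrt n\,\ell^{(k-1)/2}=nw_0^{k-1}$, the expected length of $Z_\rho$ is at most

$$C\sqrt n\,\rho^{1-k}\Bigl\{\ell^{(k-1)/2}+b^{1+k/2}\sum_{\delta<\ell}\delta^{k/2}+\rho^{k/2}\Bigr\}\le Cb^kn(w_0/\rho)^{k-1}.$$

The expected number of its segments is at most $C(n/\ell)(w_0/\rho)^{k-1}+C\nu n$. Here we have used cancellation only for kind (a). Sum over $\rho$, remembering that $k\ge3$. On average, we reach $Z_\ell$ with

$$\text{at most }Cn(\ell^{-1}+\nu^2)\text{ triangles, of area at most }Cb^{k+2}nw_0.\tag{13·1}$$

If $\rho\ge\ell$, an edge gives at most $k/\rho$ non-zero segments, each of length at most $C\rho$, and $M\le C\rho^{-k}$. The expected number of segments of $Z_\rho$ is therefore at most

$$C\sqrt n\,\rho^{-(k+1)/2}=C(n/\ell)(w_0/\ell)^{k-1}(\ell/\rho)^{(k+1)/2}.\tag{13·2}$$

So the remaining steps need on average at most $Cn/\ell$ triangles, of area at most $Cb^2\sqrt n\sum_{\rho\ge\ell}\rho^{(3-k)/2}$. This area is at most $Cb^2nw_0$ if $k\ge4$, and at most $Cb^2\sqrt n\log n$ if $k=3$.

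The expected total number of triangles is at most $Cn(\ell^{-1}+\nu^2)\le Cg/K$. Choose $K$ to make this less than $g/2$. With probability at least $\frac12$, there are at most $2g$ triangles and their area is at most four times its mean. Lemma 2(ii) then bounds $A_g$, and by (1) the same bound holds for $\mathbb EA_g$ with an added $C\sqrt n$. Finally $nw_0\le(bK)^{1/2}F$ and $b\le2n^{K\sqrt{n/g}}$, which gives (6).

LEMMA 14. *If $\mu$ is uniform on the three-dimensional cube and $g\ge n\log^2n$, then (7) holds.*

Manin ((**14**), Corollary 1.3) proves that in this case $c\sqrt{n\log n}\le A_\infty\le C\sqrt{n\log n}$ with high probability. By (1), $\mathbb EA_\infty\asymp\sqrt{n\log n}$. This and Lemma 12 give the lower bound.

For the upper bound we may suppose $g\le n^{3/2}/\log n$. In the construction of Lemma 13, $b$ is now bounded and $\ell\ge n^{-1/2}\log n$. Hence

$$\sqrt{n\log n}\le nw_0\le CF,\qquad w_0/\ell\to0.$$

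Stop the construction at $Z_\ell$. Replace each of its segments by a path in the cubic lattice of side $\ell$, using at most two triangles of area at most $C\ell^2$. By (13·2) this needs on average $o(n/\ell)$ further triangles, of area at most $Cnw_0$.

The resulting lattice cycle bounds an integral chain, formed from a film spanning $\mathbf P^n$ and the triangles used so far. By (13·1) this chain can be taken to have expected area at most $Cnw_0$. The deformation theorem of Federer and Fleming (**10**) says that a lattice cycle which bounds an integral chain of area $S$ also bounds a sum of lattice squares of total area at most $CS$. The expected number of squares is thus at most $Cnw_0/\ell^2=o(n/\ell)=o(g)$.

Divide each square into two triangles. The expected total number of triangles is still less than $g/2$ for large $n$, and their expected area is at most $CF$. We conclude as in Lemma 13.
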